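# Gradient Descent–Ascent on the Soft Bellman Residual Is Nearly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Bellman residual minimization (BRM) trains a value network and an auxiliary network by stochastic gradient descent–ascent (SGDA). Its known sample-complexity guarantee assumes Polyak–Łojasiewicz (PL) conditions with constants uniform in the sample size, a unique minimizer, and bounded iterates. We analyze SGDA without these assumptions, and without adding projections, weight decay or target networks. For $\alpha$-smooth MDPs in dimension $d<2\alpha$, early-stopped SGDA on two-layer networks of polynomial width reaches mean squared Bellman error $\widetilde O(n^{-2\alpha/(2\alpha+d)})$ in polynomially many steps. The bound holds for every sampling distribution and every temperature in $[0,1]$, including the hard maximum. Under coverage, the learned policy is $\widetilde O(n^{-\alpha/(2\alpha+d)})$-optimal. Both rates are minimax optimal up to logarithmic factors. Without any smoothness or realizability, we show that SGDA reaches arbitrarily small Bellman error on every MDP that has transition densities.

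## 1 Introduction

Offline reinforcement learning (RL) estimates a good policy from a fixed set of transitions. Temporal-difference methods with function approximation can diverge on such off-policy data (Baird, 1995). BRM instead minimizes a fixed loss, the mean squared Bellman error (MSBE). An auxiliary regression removes the bias caused by observing only one next state, and turns BRM into a minimax problem (Antos et al., 2008; Dai et al., 2018). For control, this problem is nonconvex even with linear features.

Building on Kang et al. (2025), Kang and Jang (2025) studied how much data SGDA needs on this problem. They proved an $O(1/n+1/T)$ excess-risk bound after $T$ steps. Their proof assumes PL conditions in both variables, quadratic growth around a unique minimizer, and a bounded region containing the iterates.

These assumptions are problematic on a continuous state space. The PL constants of a wide network come from the smallest eigenvalue of a Gram matrix, which deteriorates as $n$ grows. The empirical saddle point is also a questionable target. If the observed inputs are distinct and the auxiliary network interpolates them, the correction term vanishes and the biased squared temporal-difference loss returns. This leaves the following question:

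> *Does SGDA on neural networks solve the Bellman optimality equation from off-policy data, at the best possible rate, when nothing is assumed about its optimization landscape?*

**Contributions.** We answer yes for wide two-layer networks. All of our assumptions concern the MDP and the data.

1. For smooth MDPs, the last iterate has MSBE $\widetilde O(n^{-2\alpha/(2\alpha+d)})$ without any coverage condition (Theorem 4). The data may be a single trajectory.
2. The bound extends to the unregularized Bellman equation and, under coverage, to policy performance (Corollary 5).
3. No estimator has a better exponent for either criterion (Theorem 6). In particular, an $O(1/n)$ MSBE bound cannot hold uniformly over smooth MDPs.
4. SGDA reaches any prescribed MSBE on every MDP with transition densities, however irregular (Theorem 7).

We know of no earlier minimax rate for the Bellman optimality equation that applies to the output of SGDA. Table 1 and Appendix B compare with earlier work.

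**Technical Sketch.** The gradient of the MSBE at $Q$ is always positively correlated with $Q-Q^{\pi_Q}$, where $Q^{\pi_Q}$ is the value of the current policy. This resembles star-convexity, but the center moves. A time-weighted potential shows that the movement costs only a logarithm if the centers are bounded. The error caused by the auxiliary network is controlled by that network's own gradient, without strong concavity. A logarithmic stepsize ratio therefore suffices, and one stopping time regularizes both networks.

**Table 1.** Guarantees for BRM in control problems. "Oracle" means that an empirical optimum is assumed to be available.

| Work | Estimator | Setting | Guarantee |
|---|---|---|---|
| Dai et al. (2018) | Oracle | Finite pseudo-dimension | $\widetilde O(n^{-1/2})$ excess risk |
| Cheng et al. (2026) | Oracle | Hölder MDP, learned model | Nonparametric rate plus model error |
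| Lee and Yang (2026) | Gradient descent | Linear features | Stationary point |
| Kang and Jang (2025) | SGDA | PL, unique minimizer, bounded iterates | $O(n^{-1})$ excess risk |
| **Theorem 4** | SGDA | Smooth MDP | $\widetilde O(n^{-2\alpha/(2\alpha+d)})$, optimal exponent |
| **Theorem 7** | SGDA | Transition densities exist | Arbitrarily small MSBE |

## 2 Setup and Backgrounds

**Markov Decision Process.** The state space $\mathcal S$ is the closed unit ball of $\mathbb R^d$, and $\mathcal A$ is finite with $|\mathcal A|\ge2$. We write $x=(s,a)$. The reward is $r(x)\in[0,1]$, the discount is $\beta\in(0,1)$, and the initial distribution is $\nu_0$. The transition kernel acts on functions by $(Pg)(x)=\int g(s')P(ds'\mid x)$.

**Policy and value functions.** For a policy $\pi$, put $(\pi u)(s)=\sum_a\pi(a\mid s)u(s,a)$, and let $\operatorname{Ent}(\pi)(s)$ be the entropy of $\pi(\cdot\mid s)$. At temperature $\eta\in[0,1]$,
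$$
Q^\pi=r+\beta PV^\pi,\qquad V^\pi=\pi Q^\pi+\eta\operatorname{Ent}(\pi),\qquad J_\eta(\pi)=\mathbb E_{\nu_0}V^\pi .
$$
Thus $0\le V^\pi\le V_{\max}:=(1+\log|\mathcal A|)/(1-\beta)$. Let $J_\eta^*=\sup_\pi J_\eta(\pi)$, and let $d^\pi$ be the normalized discounted state–action occupancy of $\pi$.

### 2.1 Bellman Residual Minimization

For $\eta>0$ and bounded $Q$, define
$$
V_Q(s)=\eta\log\sum_a e^{Q(s,a)/\eta},\qquad \pi_Q(a\mid s)=e^{(Q(s,a)-V_Q(s))/\eta}.
$$
Then $V_Q\ge\pi Q+\eta\operatorname{Ent}(\pi)$, with equality at $\pi=\pi_Q$. The derivative of $V_Q$ in direction $u$ is $\pi_Qu$. For $\eta=0$ we set $V_Q=\max_aQ(\cdot,a)$.

The Bellman residual, and the MSBE under a distribution $\mu$, are
$$
\delta_Q=Q-r-\beta PV_Q,\qquad \mathcal L_\eta(Q)=\|\delta_Q\|_\mu^2,
$$
where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. For a transition $z=(x,s')$, the per-sample minimax objective is
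$$
f(Q,\zeta;z)=\tfrac12\bigl(Q(x)-r(x)-\beta V_Q(s')\bigr)^2-\tfrac{\beta^2}2\bigl(V_Q(s')-\zeta(x)\bigr)^2 .
$$
Up to the factor $\frac12$, this is the objective of Kang and Jang (2025).

### 2.2 Stochastic Gradient Descent–Ascent Algorithm (SGDA)

**Networks.** Let $\tilde s=(s,1)/\sqrt2$. For an even width $m$, put
$$
Q_w(s,a)=\frac1{\sqrt m}\sum_{l=1}^m(-1)^l\sigma(w_{a,l}\cdot\tilde s).
$$
Each pair $w_{a,2l-1}=w_{a,2l}$ starts at an independent copy of $\sqrt2(\mathbf u,u_0)$, so the initial output is zero. The auxiliary network $\zeta_v$ is an independent copy of this construction. We allow either of two choices, each with a smoothness index $\alpha$.

- **ReLU.** Here $\sigma(t)=\max\{t,0\}$, $\mathbf u$ is uniform on the unit sphere, $u_0$ is uniform on $[-1,1]$, and $\alpha=(d+1)/2$.
- **Sine.** Here $\sigma=\sin$, $\mathbf u$ has density proportional to $(1+|\mathbf u|^2)^{-\alpha}$, and $u_0$ is uniform on $[0,2\pi]$. Any $\alpha>d/2$ is allowed.

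In both cases $\mathbf u$ and $u_0$ are independent. The tangent kernel is
$$
k(x,x')=\mathbf 1\{a=a'\}\,(\tilde s\cdot\tilde s')\;\mathbb E\bigl[\sigma'(\mathbf u\cdot s+u_0)\,\sigma'(\mathbf u\cdot s'+u_0)\bigr].
$$
Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $k_x=k(x,\cdot)$. For functions, unsubscripted norms and inner products are those of $\mathcal H$. Since $k(x,x)\le1$, we have $\|u\|_\infty\le\|u\|$. By Lemma 8, $\mathcal H$ consists of the functions that lie in the Sobolev space $H^\alpha(\mathcal S)$ for each action.

**Algorithm 1 (minibatch SGDA).** The inputs are transitions $z_1,\dots,z_n$ with their rewards, a temperature $\eta>0$, a stepsize $\gamma$, a ratio $\kappa$, and a training time $\tau$. Put $T=\lfloor(\tau-1)/\gamma\rfloor$. For $j=0,\dots,T-1$:

1. Draw a fresh uniform minibatch of any fixed size, possibly one.
2. Let $g_j^w,g_j^v$ be the minibatch gradients of $f(Q_w,\zeta_v;z)$ at $(w_j,v_j)$.
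3. Set $w_{j+1}=w_j-\gamma g_j^w$ and $v_{j+1}=v_j+(\kappa\gamma/\beta^2)g_j^v$.

The output is $\widehat Q=Q_{w_T}$.

## 3 Convergence and Generalization for Bellman Residual Minimization

**Notations.** We study a pair $\theta=(W,Y)\in\mathcal H^2$ that tracks $(Q_w,\beta\zeta_v)$. Let $\mathbb P$ be a distribution over transitions, either the empirical one or the population one. Write $\langle\cdot,\cdot\rangle_{\mathbb P}$ for the $L^2(\mathbb P)$ inner product, with subscript $n$ in the empirical case. With $y_W(z)=\beta V_W(s')$, the objective and its descent–ascent field are
$$
F(W,Y)=\tfrac12\|W-r-y_W\|_{\mathbb P}^2-\tfrac12\|y_W-Y\|_{\mathbb P}^2,\qquad Z=(-\nabla_WF,\ \kappa\nabla_YF).
$$
The analysis, but not the algorithm, uses a ridge parameter $\lambda>0$. Put
$$
\Sigma=\mathbb E_{\mathbb P}[k_x\otimes k_x],\qquad \Lambda g=(\Sigma+\lambda)^{-1}\mathbb E_{\mathbb P}[\beta g(s')k_x],\qquad \widehat Y_W=\Lambda V_W .
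$$
Then $\widehat Y_W$ attains the maximum in
$$
\Phi(W)=\max_Y\bigl\{F(W,Y)-\tfrac\lambda2\|Y\|^2\bigr\}.
$$
The corresponding gap is
$$
\Gamma(W,Y)=\Phi(W)-F(W,Y)+\tfrac\lambda2\|Y\|^2=\tfrac12\bigl\langle Y-\widehat Y_W,(\Sigma+\lambda)(Y-\widehat Y_W)\bigr\rangle. \tag{1}
$$

### 3.1 Convergence

We begin with the identity behind the classical view of policy iteration as Newton's method (Puterman and Brumelle, 1979).

**Lemma 1 (Moving center).** *For bounded $Q$, put $\pi=\pi_Q$ and $D=Q-Q^\pi$. Then $\delta_Q=D-\beta P(\pi D)$.*

*Proof.* The entropy terms cancel in $V_Q-V^\pi=\pi D$. Subtract $Q^\pi-r-\beta PV^\pi=0$ from the definition of $\delta_Q$. ∎

Hence the derivative of $\mathcal L_\eta$ at $Q$ in direction $Q-Q^\pi$ equals $2\mathcal L_\eta(Q)$, for every $\mu$. We will use this to verify the following properties for all $\|W\|\le R$, with suitable $M$, $b$ and $e_0$.

- **(S1) Bounded response.** $\|\widehat Y_W\|\le MR$, and the derivative of $W\mapsto\widehat Y_W$ has operator norm at most $M$.
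- **(S2) Bounded center.** Some $U_W$ with $\|U_W\|\le b$ satisfies $\langle\nabla\Phi(W),W-U_W\rangle\ge\Phi(W)-e_0$.
- **(S3) Lower bound.** $\Phi(W)\ge-e_0$.

Define
$$
N(\theta)=\tfrac12\|W\|^2+\tfrac1{2\kappa}\|Y\|^2,\qquad \Omega=\{N\le R^2/2\},\qquad G=10\kappa^{3/2}R .
$$

**Theorem 2 (Convergence and boundedness).** *There is an absolute constant $c_0>0$ with the following property. Let $\tau\ge3$, $b\ge1+\log|\mathcal A|$, $M\ge1$, $e_0\ge0$ and $\omega\in(0,1)$. Suppose that (S1)–(S3) hold and that*
$$
R^2\ge100b^2\log\tau,\qquad \kappa\ge100M^2\log\tau,\qquad \lambda\kappa\tau\le\tfrac1{100},\qquad e_0\tau\le\tfrac{R^2}{100}. \tag{2}
$$
*Let $\theta_0=0$ and $\theta_{j+1}=\theta_j+\gamma Z_j$, and let $\mathbb E_j$ denote expectation given the history before step $j$. Suppose that, whenever $\theta_0,\dots,\theta_j\in\Omega$,*
$$
\|Z_j\|\le G,\qquad \|\mathbb E_jZ_j-Z(\theta_j)\|\le\frac{c_0}{\tau^2G}. \tag{3}
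$$
*If $\gamma\le c_0\eta/(\tau^3G^4\log(2/\omega))$, then with probability at least $1-\omega$,*
$$
\theta_0,\dots,\theta_T\in\Omega\qquad\text{and}\qquad\Phi(W_T)\le R^2/\tau .
$$

*Proof.* Let $\Psi=\Phi+\Gamma$, a ridge version of the potential of Kang and Jang (2025). We use the time-weighted potential
$$
E_t(\theta)=t\bigl(\Psi(\theta)+e_0\bigr)+N(\theta),\qquad 1\le t\le\tau .
$$
By (S3), $E_t\ge N$ on $\Omega$. Fix $\theta\in\Omega$ and put
$$
p=\nabla\Phi(W),\qquad q=(\Sigma+\lambda)(\widehat Y_W-Y),\qquad \Delta=\nabla_WF-p .
$$

*Step 1 (descent).* The two expressions in (1) give $-\Delta=\nabla_W\Gamma=(\partial_W\widehat Y_W)^*q$. Hence $\|\Delta\|\le M\|q\|$. Also $\nabla\Psi=(p-\Delta,-q)$ and $Z=(-p-\Delta,\ \kappa(q+\lambda Y))$. Since $M^2\le\kappa/4$,
$$
\langle\nabla\Psi,Z\rangle=-\|p\|^2+\|\Delta\|^2-\kappa\|q\|^2-\kappa\lambda\langle q,Y\rangle\le-\|p\|^2-\tfrac\kappa2\|q\|^2+\kappa\lambda^2\|Y\|^2 .
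$$

*Step 2 (growth of the norm).* By (S2), $-\langle p,W\rangle\le-\Phi+e_0+b\|p\|$. By (1), $\langle q,Y\rangle=-2\Gamma+\langle q,\widehat Y_W\rangle$. Therefore
$$
\langle\nabla N,Z\rangle\le-\Psi+e_0+b\|p\|+2MR\|q\|+\lambda\|Y\|^2 .
$$
Add $t$ times the bound of Step 1, and maximize over $\|p\|$ and $\|q\|$. Using $\|Y\|^2\le\kappa R^2$ and $t\kappa\lambda\le1$, we get
$$
\Psi+e_0+\langle\nabla E_t,Z\rangle\le2e_0+2\lambda\kappa R^2+\frac1t\Bigl(\frac{b^2}4+\frac{2M^2R^2}\kappa\Bigr). \tag{4}
$$

*Step 3 (discretization and noise).* In this step $C$ is an absolute constant. The first two derivatives of $W\mapsto V_W(s)$ have norms at most $1$ and $1/\eta$. So for $\|W\|\le R$ and $\|Y\|\le\sqrt\kappa R$, the gradient and Hessian of $F$ are bounded by $C\sqrt\kappa R$ and $C\sqrt\kappa R/\eta$. We also have $\nabla\Phi(W)=\nabla_WF(W,\widehat Y_W)$ and $M\le\sqrt\kappa$. It follows that, on $\Omega$, $\nabla E_t$ is bounded by $C\tau G$ and is $(C\tau G/\eta)$-Lipschitz.

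Put $t_j=1+j\gamma$. As long as $\theta_0,\dots,\theta_{j+1}\in\Omega$,
$$
E_{t_{j+1}}(\theta_{j+1})-E_{t_j}(\theta_j)\le\gamma\bigl[\Psi(\theta_j)+e_0+\langle\nabla E_{t_{j+1}}(\theta_j),Z_j\rangle\bigr]+C\gamma^2\tau G^3/\eta .
$$
Summing and replacing $Z_j$ by $Z(\theta_j)$ leaves three errors:

- The Taylor remainders total at most $C\gamma\tau^2G^3/\eta$.
- The bias in (3) contributes at most $Cc_0$.
- The martingale part, stopped on leaving $\Omega$, has increments bounded by $C\gamma\tau G^2$. By the maximal Azuma inequality, with probability at least $1-\omega$ all its partial sums are at most $C(\gamma\tau^3G^4\log(2/\omega))^{1/2}$.

For small $c_0$, these errors total at most $1$, and $\gamma G\le R/2$.

*Step 4 (induction).* Since $\Phi(0)\le b^2/2$ and $F(0,0)\ge0$, we have $E_1(0)\le b^2+e_0$. Suppose that $N(\theta_i)\le R^2/8$ for all $i\le j$, where $j<T$. Then $\theta_{j+1}\in\Omega$, because $\gamma G\le R/2$. Sum (4), using $\sum_i\gamma/t_{i+1}\le\log\tau$ and then (2):
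$$
E_{t_{j+1}}(\theta_{j+1})\le b^2+2e_0\tau+2\lambda\kappa\tau R^2+\Bigl(\frac{b^2}4+\frac{2M^2R^2}\kappa\Bigr)\log\tau+1\le\frac{R^2}8 .
$$
Thus $N(\theta_{j+1})\le R^2/8$, which closes the induction. Finally, $\Phi(W_T)\le E_{t_T}(\theta_T)/t_T\le R^2/\tau$. ∎

### 3.2 Generalization

The rate requires two conditions.

- **(C1) Smooth MDP.** For some $B\ge1$, we have $\|r\|\le B$ and $\|\beta Pg\|\le B\|g\|_\infty$ for all bounded measurable $g$.
- **(C2) Data.** Given $z_1,\dots,z_{i-1}$ and $x_i$, the state $s_i'$ has law $P(\cdot\mid x_i)$. For some integer $\ell\ge1$ and all $i>\ell$, the law of $x_i$ given $x_1,\dots,x_{i-\ell}$ is at least $\mu/2$ as a measure.

Condition (C1) holds if $r\in\mathcal H$ and $P$ has a density with $\int\|p(s'\mid\cdot)\|\,ds'<\infty$. It requires no smoothness in $s'$. Condition (C2) holds with $\ell=1$ for independent samples from any $\mu$. It also holds for a Markov trajectory whose $\ell$-step kernel dominates $\mu/2$.

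From now on, $C$, $c$, $K$, $C_i$ and $n_0$ denote positive constants that depend only on $d,\alpha,|\mathcal A|,\beta,B,\ell$. In particular, they do not depend on $\mu$ or $\eta$. Put
$$
\varepsilon_n=n^{-\alpha/(2\alpha+d)},\qquad b=B(1+V_{\max}),\qquad R^2=100b^2\log n,\qquad \lambda=R^2\varepsilon_n^2 . \tag{5}
$$

**Lemma 3 (Empirical geometry).** *Assume (C1), (C2), $n\ge n_0$ and $\eta\in[\varepsilon_n,1]$. Let $\mathbb P$ be the empirical distribution, and use the parameters (5). With probability at least $1-5e^{-n\lambda}$, properties (S1)–(S3) hold with $M=C_0\ge1$ and $e_0=C_0\lambda R^2$. On the same event,*
$$
\mathcal L_\eta(W)\le C\bigl(\Phi(W)+e_0\bigr)\qquad\text{for all }\|W\|\le R .
$$

The center in (S2) is $Q^{\pi_W}$. The main point of the proof is that the sampling noise multiplies either the residual itself or a small regression error. This makes $e_0$ of order $\varepsilon_n^2$ up to logarithms, whereas a uniform bound on the gradients would give only $n^{-1/2}$.

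Combining Lemma 3 with Theorem 2 gives the main result. All remaining proofs are in Appendix A.

**Theorem 4 (Sample complexity of SGDA).** *Assume (C1) and (C2). There are constants $C_1,C_2,C_3,C,n_0$ such that the following holds for $n\ge n_0$ and $\eta\in[\varepsilon_n,1]$. Run Algorithm 1 with*
$$
m\ge n^{C_1},\qquad \kappa=C_2\log n,\qquad \tau=\frac1{C_3\,\varepsilon_n^2\log^2n},\qquad \gamma\le n^{-4}.
$$
*Then, with probability at least $1-1/n$,*
$$
\mathcal L_\eta(\widehat Q)\le C\,n^{-2\alpha/(2\alpha+d)}\log^3n .
$$
*For $\gamma=n^{-4}$, the algorithm takes at most $n^5$ steps.*

For ReLU networks the rate is $\widetilde O(n^{-(d+1)/(2d+1)})$. Since the temperature may be as small as $\varepsilon_n$, the same rate holds for the hard maximum.

**Corollary 5 (All temperatures and policy performance).** *Let $\eta\in[0,1]$. Run Algorithm 1 as in Theorem 4 at temperature $\max\{\eta,\varepsilon_n\}$, and let $\widehat\pi$ be the softmax policy of $\widehat Q$ at that temperature. Put $C_{\rm cov}=\sup_\pi\|\mathrm dd^\pi/\mathrm d\mu\|_\mu^2\in[1,\infty]$. With probability at least $1-1/n$,*
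$$
\mathcal L_\eta(\widehat Q)\le C\varepsilon_n^2\log^3n,\qquad J_\eta^*-J_\eta(\widehat\pi)\le C\sqrt{C_{\rm cov}}\;\varepsilon_n\log^{3/2}n .
$$

Neither exponent can be improved, even with unlimited computation.

**Theorem 6 (Lower bounds).** *Let $B$ be sufficiently large in terms of $d,\alpha,|\mathcal A|$, and let $n\ge n_0$. There are $\mu$, $\nu_0$ and a family of MDPs satisfying (C1) and $C_{\rm cov}\le3|\mathcal A|$ such that the following holds for $n$ independent transitions sampled from $\mu$.*

1. *For every $\eta\in[0,1]$ and every estimator $\widehat Q$, some MDP in the family has $\mathcal L_\eta(\widehat Q)\ge c\varepsilon_n^2$ with probability at least $1/7$.*
2. *For every estimator $\widehat\pi$, some MDP in the family has $J_0^*-J_0(\widehat\pi)\ge c\varepsilon_n$ with probability at least $1/7$.*

Smoothness determines the rate, but it is not needed for global convergence.

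**Theorem 7 (Global convergence without smoothness).** *Let the transitions be independent samples from any $\mu$, and let $r$ be measurable. Suppose that all the laws $P(\cdot\mid x)$ are absolutely continuous with respect to one probability measure $\nu$. Fix $\eta\in(0,1]$ and $\epsilon>0$. There is $\tau_0$ such that, for each $\tau\ge\tau_0$ and each sufficiently large $\kappa$,*
$$
\Pr\bigl(\mathcal L_\eta(\widehat Q)\le\epsilon\bigr)\longrightarrow1\qquad\text{as }n\to\infty,\ m\to\infty,\ \gamma\to0 .
$$

Here neither $Q^*$ nor any Bellman backup needs to be continuous. The threshold $\tau_0$ may depend on the problem, and the threshold for $\kappa$ may also depend on $\tau$.

## 4 Conclusion and Limitations

Early-stopped SGDA solves soft BRM at the optimal nonparametric rate, up to logarithms. The geometry that it needs follows from the Bellman equation: bounded policy values replace the outer PL condition, and a bounded regression response replaces the inner one.

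**Limitations and future work.** The networks operate in the tangent-kernel regime, and the polynomial bounds on width and running time are large. The optimal rate requires $\alpha>d/2$, a network matched to $\alpha$, and tuning based on bounds for the problem constants. The policy guarantee uses coverage of all policies. Theorem 7 gives no rate, and our theorems do not cover general deterministic dynamics on a continuous state space.

# Appendix

## A Technical Proofs

### A.1 Supporting Lemmas

**Lemma 8 (Tangent kernel).**

*(i) We have $\mathcal H=H^\alpha(\mathcal S)^{\mathcal A}$ with equivalent norms. For each $t>0$, its unit ball has a sup-norm $t$-net of log-cardinality at most $Ct^{-d/\alpha}$.*

*(ii) Let $\rho\ge1$, let $\epsilon_{\rm lin},\omega\in(0,1)$, and let $m\ge C(\rho/\epsilon_{\rm lin})^C\log(2/\omega)$. With probability at least $1-\omega$,*
$$
\bigl|\nabla Q_w(x)\cdot\nabla Q_{w'}(x')-k(x,x')\bigr|\le\epsilon_{\rm lin} \tag{6}
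$$
*for all $x,x'$ and all $w,w'$ within Euclidean distance $\rho$ of the initialization.*

*Proof.* (i) Consider first the kernel given by the expectation in the definition of $k$. For ReLU it is the step-activation kernel of Bach (2023), whose space on the ball is $H^{(d+1)/2}$ with an equivalent norm. For sine it equals $\frac12\mathbb E\cos(\mathbf u\cdot(s-s'))$. Its spectral density is proportional to $(1+|\mathbf u|^2)^{-\alpha}$, so its space is $H^\alpha$ (Wendland, 2004, Chapter 10).

Multiplying the kernel by $(1+s\cdot s')/2$ gives the space of functions $f_0+\sum_js_jf_j$ with $f_j\in H^\alpha(\mathcal S)$. Multiplication by a coordinate is bounded on $H^\alpha(\mathcal S)$, so the space is unchanged. The net bound is the entropy estimate for the embedding $H^\alpha(\mathcal S)\subset C(\mathcal S)$ when $\alpha>d/2$ (Edmunds and Triebel, 1996, Section 3.3).

(ii) Both terms in (6) vanish if $a\ne a'$. Otherwise the first term is
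$$
(\tilde s\cdot\tilde s')\,\frac1m\sum_l\sigma'(w_{a,l}\cdot\tilde s)\,\sigma'(w'_{a,l}\cdot\tilde s').
$$
Fix $s$ and one neuron. Moving both $s$ and the initial weight by at most $t$ changes the preactivation by at most $t(1+|\mathbf u|)$. Call the largest resulting change in $\sigma'$ the oscillation.

The mean oscillation is at most $Ct^c$. For ReLU, this holds because the oscillation vanishes unless $|\mathbf u\cdot s+u_0|\le2t$. For sine, the oscillation is at most $\min\{2,t(1+|\mathbf u|)\}$, and $|\mathbf u|$ has a finite moment of some positive order.

Take a $t$-net of $\mathcal S$ with at most $(3/t)^d$ points. Apply Hoeffding's inequality over the $m/2$ independent pairs, to the average oscillation at each net point and to the initial kernel at each pair of net points. In each of $w$ and $w'$, at most $\rho^2/t^2$ neurons have moved farther than $t$. So the error in (6) is at most
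$$
C\Bigl(t^c+\sqrt{\log(3/(t\omega))/m}+\rho^2/(t^2m)\Bigr).
$$
Take $t$ to be a small multiple of $\epsilon_{\rm lin}^{1/c}$. ∎

**Lemma 9 (From networks to $\mathcal H$).** *Let $R\ge10(1+\log|\mathcal A|)$ and $\kappa\ge1$. Fix the data and the initialization, and let $Z$ be the empirical field. Suppose both networks satisfy (6) with $\rho\ge\tau G/\beta$ and $\epsilon_{\rm lin}\le1/(\tau G)$. Then there is an adapted sequence $\theta_{j+1}=\theta_j+\gamma Z_j$ with $\theta_0=0$ such that, whenever $j\le T$ and $\theta_0,\dots,\theta_j\in\Omega$,*
$$
\|Q_{w_j}-W_j\|_\infty\vee\|\beta\zeta_{v_j}-Y_j\|_\infty\le\tau G\epsilon_{\rm lin},
$$
$$
\|Z_j\|\le G,\qquad \|\mathbb E_jZ_j-Z(\theta_j)\|\le C\tau G^2\epsilon_{\rm lin}/\eta .
$$

*Proof.* Write $[x]$ for the unit point mass at $x$. For functions $Q,Y$ and a transition $z$, define the signed measures
$$
\mathfrak m^1=-\bigl(Q(x)-r(x)-\beta V_Q(s')\bigr)[x]+\beta\bigl(Q(x)-r(x)-Y(x)\bigr)\sum_a\pi_Q(a\mid s')[(s',a)],
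$$
$$
\mathfrak m^2=\kappa\bigl(\beta V_Q(s')-Y(x)\bigr)[x].
$$
Consider the region $\|Q\|_\infty\le R+1$, $\|Y\|_\infty\le\sqrt\kappa R+1$. There the two total variations sum to at most $G$, and the measures are $(CG/\eta)$-Lipschitz from sup norm to total variation. Differentiating $F$ shows that $Z(W,Y)$ is the data average of $(\int k_x\,d\mathfrak m^1,\int k_x\,d\mathfrak m^2)$ evaluated at $(W,Y)$.

Let $\mathfrak m_j^1,\mathfrak m_j^2$ be the minibatch averages evaluated at $(Q_{w_j},\beta\zeta_{v_j})$. Define $Z_j=(\int k_x\,d\mathfrak m_j^1,\int k_x\,d\mathfrak m_j^2)$. Algorithm 1 reads
$$
w_{j+1}-w_j=\gamma\int\nabla Q_{w_j}\,d\mathfrak m_j^1,\qquad v_{j+1}-v_j=\frac\gamma\beta\int\nabla\zeta_{v_j}\,d\mathfrak m_j^2 .
$$

We show by induction that the parameters have moved at most $j\gamma G/\beta$, and that both sup-norm discrepancies are at most $j\gamma G\epsilon_{\rm lin}\le1$. If this holds at step $j$ and $\theta_j\in\Omega$, then the total variation bound applies. The network gradients have norm at most $1$, so the next parameter step has length at most $\gamma G/\beta$. Integrate the network gradients along this step and use (6). The increments of $Q_w$ and $\beta\zeta_v$ then agree with those of $W$ and $Y$ up to $\gamma G\epsilon_{\rm lin}$, uniformly in $x$. This completes the induction.

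The claims about $Z_j$ follow from $\|k_x\|\le1$, the total variation bound and the Lipschitz bound. ∎

For a bounded function $g$ on $\mathcal S$ and for $u\in\mathcal H$, put
$$
\xi_g(z)=\beta g(s')-\beta Pg(x),\qquad \|u\|_\lambda^2=\|u\|_n^2+\lambda\|u\|^2 .
$$
The relevant next-state functions form the class
$$
\mathcal V=\{V_W/(2R):\|W\|\le R\}\ \cup\ \{\pi_Wu:\|W\|\le R,\ \|u\|\le1\}.
$$
All its elements are bounded by $1$.

**Lemma 10 (Localized noise).** *Assume (C2), (5), $n\ge n_0$ and $\eta\in[\varepsilon_n,1]$. With probability at least $1-5e^{-n\lambda}$, for all $u\in\mathcal H$ and $g\in\mathcal V$,*
$$
|\langle u,\xi_g\rangle_n|\le K\sqrt\lambda\,\|u\|_\lambda,\qquad \|u\|_\mu\le K\|u\|_\lambda .
$$

*Proof.* We use Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). Consider a separable process that vanishes at some index and has sub-Gaussian increments for a metric of diameter $D$ with covering numbers $\mathsf N(t)$. With probability at least $1-2e^{-y}$, its absolute supremum is at most $C(\int_0^D\sqrt{\log\mathsf N(t)}\,dt+D\sqrt y)$.

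In sup norm, $W\mapsto V_W$ is $1$-Lipschitz, and $W\mapsto\pi_W(\cdot\mid s)$ is $(2/\eta)$-Lipschitz into $\ell^1$. By Lemma 8(i), $\mathcal V$ has sup-norm entropy at most $C(R/(\eta t))^{d/\alpha}$ for $t\le2$. Since $d/\alpha<2$ and $\varepsilon_n^{-d/\alpha}=n\varepsilon_n^2$, its entropy integral is at most
$$
C(R/\eta)^{d/(2\alpha)}\le CR\sqrt n\,\varepsilon_n=C\sqrt{n\lambda}. \tag{7}
$$
Let $\mathcal N$ be a sup-norm $\sqrt\lambda$-net inside the unit ball of $\mathcal H$, with $\log|\mathcal N|\le C\lambda^{-d/(2\alpha)}\le Cn\lambda$. Put $y=\log|\mathcal N|+n\lambda$.

*Net points.* For $\bar u\in\mathcal N$, let
$$
a_i=\bar u(x_i)\,\mathbf 1\Bigl\{\sum_{j\le i}\bar u(x_j)^2\le4n\lambda\Bigr\}.
$$
Each $a_i$ is determined before $s_i'$ is drawn, and $\sum_ia_i^2\le4n\lambda$ surely. By Hoeffding's lemma applied conditionally, the process $g\mapsto n^{-1}\sum_ia_i\xi_g(z_i)$ is sub-Gaussian for the metric $C\sqrt{\lambda/n}\,\|g-g'\|_\infty$. By (7) and a union bound, its absolute supremum is at most $C\lambda$ for every $\bar u$, except with probability $2e^{-n\lambda}$.

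*Remainders.* On $\{u:\|u\|\le2,\ \|u\|_\infty\le\sqrt\lambda\}\times\mathcal V$, the process $\langle u,\xi_g\rangle_n$ is sub-Gaussian for the metric
$$
Cn^{-1/2}\bigl(\|u-u'\|_\infty+\sqrt\lambda\,\|g-g'\|_\infty\bigr).
$$
Its entropy integral is at most $C\sqrt{\lambda/n}\,(\lambda^{-d/(4\alpha)}+\sqrt{n\lambda})\le C\lambda$. Its absolute supremum is therefore at most $C\lambda$, except with probability $2e^{-n\lambda}$.

*Population norms.* Consider the $n'=\lfloor(n-1)/\ell\rfloor$ indices $i=\ell+1,2\ell+1,\dots$. Since $e^{-t}\le1-t/2$ on $[0,1]$, (C2) gives
$$
\mathbb E\bigl[e^{-\bar u(x_i)^2}\mid x_1,\dots,x_{i-\ell}\bigr]\le e^{-\|\bar u\|_\mu^2/4}.
$$
Iterate this bound and apply Markov's inequality. Except with probability $e^{-n\lambda}$, we get $n'\|\bar u\|_\mu^2/4\le n\|\bar u\|_n^2+y$ for every $\bar u\in\mathcal N$.

*Conclusion.* By homogeneity, assume $\|u\|_\lambda=\sqrt\lambda$. Then $\|u\|\le1$, and the nearest net point has $\|\bar u\|_n\le2\sqrt\lambda$. Hence $a_i=\bar u(x_i)$ for all $i$. Splitting $u=\bar u+(u-\bar u)$, the three estimates give $|\langle u,\xi_g\rangle_n|\le C\lambda$ and $\|u\|_\mu\le C\sqrt\lambda$. ∎

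### A.2 Proof of Main Results

We first record two identities that hold for any $\mathbb P$. Fix $W,D\in\mathcal H$ and put
$$
\delta=\delta_W,\qquad \xi=\xi_{V_W},\qquad e=\widehat Y_W-\beta PV_W,\qquad \tilde y=\beta P(\pi_WD),\qquad \tilde\xi=\xi_{\pi_WD}.
$$
Then
$$
W-r-y_W=\delta-\xi,\qquad y_W-\widehat Y_W=\xi-e,\qquad W-r-\widehat Y_W=\delta-e .
$$
Substitute these into $\Phi(W)$ and into $\nabla\Phi(W)=\nabla_WF(W,\widehat Y_W)$. This gives
$$
\Phi(W)=\tfrac12\|\delta\|_{\mathbb P}^2-\langle\delta-e,\xi\rangle_{\mathbb P}-\tfrac12\bigl(\|e\|_{\mathbb P}^2+\lambda\|\widehat Y_W\|^2\bigr), \tag{8}
$$
$$
\langle\nabla\Phi(W),D\rangle=\langle\delta-\xi,D\rangle_{\mathbb P}-\langle\delta-e,\tilde y+\tilde\xi\rangle_{\mathbb P}. \tag{9}
$$

**Proof of Lemma 3.** Work on the event of Lemma 10. For $g\in\mathcal V$, put $e_g=\Lambda g-\beta Pg\in\mathcal H$. The definition of $\Lambda$ gives
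$$
\|e_g\|_\lambda^2=\langle e_g,\xi_g\rangle_n-\lambda\langle e_g,\beta Pg\rangle\le(K+B)\sqrt\lambda\,\|e_g\|_\lambda .
$$
Thus $\|e_g\|_\lambda\le(K+B)\sqrt\lambda$ and $\|\Lambda g\|\le K+2B$. The derivative of $\widehat Y_W$ in direction $u$ is $\Lambda(\pi_Wu)$. So (S1) holds for any $M\ge2(K+2B)$.

Fix $\|W\|\le R$, and take $U_W=Q^{\pi_W}$ and $D=W-U_W$. By (C1), $\|U_W\|\le b$, and hence $\|D\|\le2R$. We now have
$$
\|\delta\|+\|\tilde y\|+\|\widehat Y_W\|\le CR,\qquad \|e\|_\lambda\le CR\sqrt\lambda,\qquad |\langle u,\xi\rangle_n|+|\langle u,\tilde\xi\rangle_n|\le CR\sqrt\lambda\,\|u\|_\lambda \tag{10}
$$
for all $u\in\mathcal H$.

Lemma 1 gives $D=\delta+\tilde y$. The normal equation for $\widehat Y_W$ gives $\langle\xi-e,\tilde y\rangle_n=\lambda\langle\widehat Y_W,\tilde y\rangle$. With these two identities, (9) becomes
$$
\langle\nabla\Phi(W),D\rangle=\|\delta\|_n^2-\langle\delta,\xi+\tilde\xi\rangle_n+\langle e,\tilde\xi\rangle_n-\lambda\langle\widehat Y_W,\tilde y\rangle .
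$$
Apply (10) and Young's inequality to this expression and to (8), using $\|\delta\|_\lambda\le\|\delta\|_n+CR\sqrt\lambda$. For a constant $C'\ge1$, we obtain
$$
\langle\nabla\Phi(W),D\rangle\ge\tfrac34\|\delta\|_n^2-C'\lambda R^2,\qquad \bigl|\Phi(W)-\tfrac12\|\delta\|_n^2\bigr|\le\tfrac14\|\delta\|_n^2+C'\lambda R^2 .
$$
These imply (S2) and (S3) with $C_0=\max\{2C',2(K+2B)\}$. They also give $\Phi(W)+e_0\ge\frac14\|\delta\|_n^2+\lambda R^2$. The second bound of Lemma 10 then yields
$$
\mathcal L_\eta(W)\le K^2\bigl(\|\delta\|_n^2+C\lambda R^2\bigr)\le C\bigl(\Phi(W)+e_0\bigr).\qquad ∎
$$

**Proof of Theorem 4.** Use (5), and set $\kappa=100C_0^2\log n$ and $\tau=1/(100\lambda\kappa)$. These have the stated form. For large $n$ we have $3\le\tau\le\varepsilon_n^{-2}\le n$, so (2) holds with the $M$ and $e_0$ of Lemma 3.

Take $\omega=1/(4n)$, $\rho=n^2$ and $\epsilon_{\rm lin}=n^{-4}$. For $m\ge n^{C_1}$, Lemma 8 gives (6) for both networks, except with probability $2\omega$. Condition on this event and on the event of Lemma 3.

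We have $G=O(\log^2n)$ and $\eta/\tau^3\ge\varepsilon_n^7\ge n^{-7/2}$. For large $n$, the sequence of Lemma 9 therefore satisfies (3), and $\gamma\le n^{-4}$ meets the stepsize condition of Theorem 2. Except with a further probability $\omega$, we get $\|W_T\|\le R$ and
$$
\mathcal L_\eta(W_T)\le C\bigl(R^2/\tau+e_0\bigr)\le C\varepsilon_n^2\log^3n .
$$
The map $Q\mapsto\delta_Q$ is $2$-Lipschitz in sup norm, and $\|\widehat Q-W_T\|_\infty\le\tau Gn^{-4}\le\varepsilon_n$. So the bound transfers to $\widehat Q$. The total failure probability is at most $5e^{-n\lambda}+3\omega\le1/n$. ∎

**Proof of Corollary 5.** First work at the training temperature $\eta'=\max\{\eta,\varepsilon_n\}$. For any policy $\pi$, put $V=\pi\widehat Q+\eta'\operatorname{Ent}(\pi)$. Telescoping along trajectories of $\pi$ gives
$$
\mathbb E_{\nu_0}V-J_{\eta'}(\pi)=\frac1{1-\beta}\,\mathbb E_{d^\pi}\bigl[\widehat Q-r-\beta PV\bigr].
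$$
Since $V\le V_{\widehat Q}$, it follows that
$$
J_{\eta'}(\pi)\le\mathbb E_{\nu_0}V_{\widehat Q}-\frac{\mathbb E_{d^\pi}\delta_{\widehat Q}}{1-\beta},
$$
with equality for $\pi=\widehat\pi$. Subtracting and using Cauchy–Schwarz,
$$
J_{\eta'}^*-J_{\eta'}(\widehat\pi)\le\frac2{1-\beta}\sqrt{C_{\rm cov}\,\mathcal L_{\eta'}(\widehat Q)} .
$$
Now apply Theorem 4. Replacing $\eta'$ by $\eta$ changes $V_{\widehat Q}$ by at most $\varepsilon_n\log|\mathcal A|$. It changes the value of each policy by at most $\varepsilon_n\log|\mathcal A|/(1-\beta)$. Both claims follow. ∎

**Proof of Theorem 6.** *Construction.* Take disjoint closed cubes $S_0,S_1,S_2$ inside $\mathcal S$, with uniform laws $\rho_0,\rho_1,\rho_2$. Let $\mu$ have state marginal $(\rho_0+\rho_1+\rho_2)/3$ and uniform actions, and let $\nu_0=\rho_2$. Fix a smooth reward in $[0,1]$ that depends only on the state, equals $1$ on $S_1$, and vanishes on $S_0\cup S_2$.

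Divide $S_2$ into cubes of side $h\asymp n^{-1/(2\alpha+d)}$ with centers $s_j$. Fix an action $a_1$ and a nonzero smooth bump $\varphi\ge0$ supported in $(-\frac12,\frac12)^d$. For signs $\chi_j\in\{\pm1\}$ and a small constant $c_1$, set
$$
\psi(s,a)=c_1h^\alpha\,\mathbf 1\{a=a_1\}\sum_j\chi_j\,\varphi\Bigl(\frac{s-s_j}h\Bigr),
$$
$$
P(\cdot\mid x)=\bigl(\tfrac12+\psi(x)\bigr)\rho_1+\bigl(\tfrac12-\psi(x)\bigr)\rho_0 .
$$
For integers $0\le k\le\lceil\alpha\rceil$, the $H^k$ norm of $\psi$ is at most $Cc_1h^{\alpha-k}$. By interpolation, $\|\psi\|\le1/4$ for small $c_1$. So (C1) holds for large $B$. Also $d^\pi\le3|\mathcal A|\,\mu$ for every $\pi$, which bounds $C_{\rm cov}$.

*Testing.* We follow Assouad's argument (Tsybakov, 2009, Chapter 2). Flipping one sign changes the law of the data by a Kullback–Leibler divergence of at most $Cc_1^2nh^{2\alpha+d}\le1/2$. Draw the signs uniformly. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$, so for some $\chi$ it is at least $1/8$ with probability at least $1/7$.

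*Part 1.* Given $\widehat Q$, put $\bar V_j=\int V_{\widehat Q}\,d\rho_j$ and $\bar c=\beta(\bar V_0+\bar V_1)/2$. Then
$$
\delta_{\widehat Q}=\widehat Q-r-\bar c-\beta(\bar V_1-\bar V_0)\psi .
$$
For $j\in\{0,1\}$ and $s\in S_j$, this reads $\widehat Q(s,a)=j+\bar c+\delta_{\widehat Q}(s,a)$. Hence
$$
\bigl|V_{\widehat Q}(s)-j-\bar c-\eta\log|\mathcal A|\bigr|\le\max_a|\delta_{\widehat Q}(s,a)|,
$$
and so $|\bar V_1-\bar V_0-1|\le C\|\delta_{\widehat Q}\|_\mu$. The statistic $\widehat\psi=(\widehat Q-r-\bar c)/\beta$ therefore satisfies $\|\widehat\psi-\psi\|_\mu^2\le C\mathcal L_\eta(\widehat Q)$.

Estimate $\chi_j$ by the sign of the inner product of $\widehat\psi(\cdot,a_1)$ with the $j$th bump. Each wrong sign contributes at least $ch^{2\alpha+d}$ to $\|\widehat\psi-\psi\|_\mu^2$. There are $\asymp h^{-d}$ signs and $h^\alpha\asymp\varepsilon_n$, which proves the claim.

*Part 2.* Actions have no effect on $S_0\cup S_1$, and the values on these two sets differ by exactly $1$. Up to a constant independent of $\pi$,
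$$
J_0(\pi)=\beta\int\pi(a_1\mid s)\,\psi(s,a_1)\,\rho_2(ds).
$$
Estimate $\chi_j$ as $+1$ when the average of $\widehat\pi(a_1\mid\cdot)$, weighted by the $j$th bump, is at least $1/2$, and as $-1$ otherwise. Each wrong sign costs at least $ch^{\alpha+d}$ in value. The claim follows. ∎

**Proof of Theorem 7.** We apply Theorem 2 to the population distribution $\mathbb P=\mu\otimes P$, with parameters chosen below in place of (5).

*Compactness.* Let $\bar\mu$ be the sum of $\mu$ and the product of the next-state marginal $\mu P$ with counting measure on $\mathcal A$. Any sequence with $\|g_j\|_\infty\le1$ has a weak-$*$ convergent subsequence in $L^\infty(\nu)$. Along it, $Pg_j$ converges pointwise, because $P(\cdot\mid x)\ll\nu$. By dominated convergence, it also converges in $L^2(\bar\mu)$. Thus $\{Pg:\|g\|_\infty\le1\}$ is totally bounded in $L^2(\bar\mu)$. The space $\mathcal H$ contains all polynomials for each action, so it is dense in $L^2(\bar\mu)$.

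Two facts follow. First, for any $\epsilon_1>0$ there is $b\ge1+\log|\mathcal A|$ such that every $Q^\pi=r+\beta PV^\pi$ is within $L^2(\bar\mu)$ distance $\epsilon_1$ of some $U$ with $\|U\|\le b$. Second,
$$
A(\lambda):=\sup_{\|g\|_\infty\le1}\ \min_{Y\in\mathcal H}\bigl\{\|\beta Pg-Y\|_\mu^2+\lambda\|Y\|^2\bigr\}\le1
$$
tends to zero as $\lambda\to0$.

*Geometry.* The minimum defining $A=A(\lambda)$ is attained at $\Lambda g$. Let $R\ge b$ and $\|W\|\le R$, so that $\|V_W\|_\infty\le2R$. Then (S1) holds with $M=\max\{1,2\sqrt{A/\lambda}\}$, and $\|e\|_\mu^2+\lambda\|\widehat Y_W\|^2\le4R^2A$.

Under $\mathbb P$, both $\xi$ and $\tilde\xi$ are orthogonal to every function of $x$. So (8) gives
$$
\tfrac12\|\delta\|_\mu^2-2R^2A\le\Phi(W)\le\tfrac12\|\delta\|_\mu^2 . \tag{11}
$$
Let $U_W$ approximate $Q^{\pi_W}$ as above, and put $D=W-U_W$. Lemma 1 and Jensen's inequality give $\|D-\tilde y-\delta\|_\mu\le2\epsilon_1$. By (9) and $\|\tilde y\|_\infty\le2R$,
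$$
\langle\nabla\Phi(W),D\rangle=\langle\delta,D-\tilde y\rangle_\mu+\langle e,\tilde y\rangle_\mu\ge\tfrac12\|\delta\|_\mu^2-2\epsilon_1^2-4R^2\sqrt A .
$$
Together with (11), this proves (S2) and (S3) with $e_0=2\epsilon_1^2+4R^2\sqrt A$.

*Parameters.* Choose $\tau_0\ge3$ so that $4\epsilon_1^2\tau\ge b^2\log\tau$ for all $\tau\ge\tau_0$. For such $\tau$, put $R^2=400\epsilon_1^2\tau$ and $\lambda=1/(100\kappa\tau)$. Take $\kappa\ge100\log\tau$ large enough that $A(\lambda)\le(800\tau)^{-2}$. Then $e_0\tau\le R^2/100$ and $400(A/\lambda)\log\tau\le\kappa$, so (2) holds.

*Sampling and width.* These parameters are now fixed. At each $\theta\in\Omega$, the empirical and population fields differ by at most $G/\sqrt n$ in root mean square. Both fields are Lipschitz in sup norm, by the proof of Lemma 9, and $\Omega$ is totally bounded in that norm. Their difference therefore tends to zero in probability, uniformly on $\Omega$. By Lemmas 8 and 9, condition (3) holds for the population field with probability tending to one as $n,m\to\infty$.

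As $\gamma\to0$, we may take $\omega\to0$ in Theorem 2. By (11), with probability tending to one,
$$
\mathcal L_\eta(W_T)\le2R^2/\tau+4R^2A\le801\,\epsilon_1^2 .
$$
Lemma 9 also shows that $\|\widehat Q-W_T\|_\infty\to0$ in probability. Taking $\epsilon_1^2=\epsilon/1000$ completes the proof. ∎

## B Related Works

**Bellman Residual Minimization.** Antos et al. (2008), Dai et al. (2018), and Chen and Jiang (2019) give statistical guarantees for exact minimax solutions. Uehara et al. (2021) obtain nonparametric rates for minimax policy evaluation. Cheng et al. (2026) obtain a Hölder rate for soft BRM, plus the error of a separately learned model. These guarantees do not concern the iterates of a gradient method.

On the optimization side, Lee and Yang (2026) show that the tabular control residual has a unique stationary point, and prove stationarity guarantees with linear features. Xu and Liang (2020) prove stationarity guarantees for the related Greedy-GQ algorithm. The closest work is Kang and Jang (2025). Their $O(1/n)$ bound is faster than ours when its assumptions hold with fixed constants, and Theorem 6 does not contradict that conditional statement.

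**Gradient-trained networks in RL.** Cai et al. (2019) analyze projected neural Q-learning under an additional regularity condition on the behavior policy. Settai et al. (2026) study population mean-field dynamics for soft Q-learning, with regularization strong enough to give a contraction. Zhu et al. (2024) analyze neural SGDA for functional equations that are linear in the unknown function. Nguyen-Tang and Arora (2023) treat finite-horizon offline RL through a sequence of regularized regressions solved by gradient descent. Their policy bound is linear in an effective dimension, and it needs only single-policy coverage.

**Proof techniques.** The potential $\Phi+\Gamma$ and the cancellation in Step 1 of Theorem 2 come from Kang and Jang (2025), following a related potential of Yang et al. (2020). Time-weighted potentials with a fixed center are standard in convex optimization (Bansal and Gupta, 2019). Optimal early stopping is well understood in kernel regression (Raskutti et al., 2014). Lemmas 8 and 9 follow the tangent-kernel approach of Jacot et al. (2018) and Du et al. (2019). Our additions are the treatment of a moving center, the simultaneous early stopping of both players without a PL condition, and the localized empirical geometry of Lemma 3.
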